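# Kernel Bounds from One Square: A Direct Proof of the Kernel Cut Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a direct proof of the *kernel bound* of Tang, Marin, Ben Ayed and Boykov. This theorem allows average association (AA), average cut (AC) and normalized cut (NC) to be optimized jointly with Markov Random Field (MRF) potentials. Earlier proofs either analyze the Hessian of a continuous relaxation or factor the kernel and optimize over auxiliary variables. We show that neither step is needed: the bound minus the energy is a weighted sum of values of the kernel's quadratic form, and checking this takes two lines. The K-means, spectral and pseudo-bounds follow by substitution. The proof also covers some affinities whose relaxation is not concave and which have no Euclidean embedding.

## 1 Introduction and Motivation

Pairwise clustering criteria are sums of ratios, while most MRF solvers work with sums of local potentials. The Kernel Cut method of Tang et al. [1] connects the two by replacing each ratio with a linear upper bound. Its guarantee is the kernel bound [1, Theorem 2], and our goal is to prove that theorem with as little machinery as possible.

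We keep most of the notation of [1]. A labeling $S$ partitions a finite set $\Omega$ into segments $S^1,\dots,S^K$, which are identified with their indicator vectors in $\{0,1\}^{|\Omega|}$. A prime denotes the transpose. The joint energy is

$$E(S)=E_A(S)+R(S),\qquad R(S):=\gamma\sum_{c\in\mathcal F}E_c(S_c),\tag{1}$$

where $E_A$ is a clustering objective and $R$ collects the MRF potentials. For us, $R$ can be any real-valued function of $S$.

### 1.1 Overview of pairwise clustering

Let $A$ be a symmetric affinity matrix with degrees $d:=A\mathbf 1$, and let $D:=\operatorname{diag}(d)$. The objectives AA, AC and NC [2] share the form

$$E_A(S)=\sum_k e(S^k),\qquad e(X):=-\frac{X'MX}{w'X},\tag{2}$$

with a symmetric matrix $M$ and a positive weight vector $w$, see Table 1. Put $W:=\operatorname{diag}(w)$. A *diagonal shift* $\delta\in\mathbb R$ [3], [4] defines the kernel

$$\mathcal K:=M+\delta W,\tag{3}$$

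which is positive semi-definite (p.s.d.) for large $\delta$.

| objective | $M$ | $w$ | $\mathcal K$ |
|---|---|---|---|
| AA | $A$ | $\mathbf 1$ | $A+\delta \mathbf I$ |
| AC | $A-D$ | $\mathbf 1$ | $A-D+\delta \mathbf I$ |
| NC | $A$ | $d$ | $A+\delta D$ |

*Table 1: The three objectives in form (2). As in [1], NC assumes positive degrees.*

The ratios in (2) are defined only for non-empty segments, so the main text considers labelings with non-empty segments. Appendix A treats empty ones.

### 1.2 Overview of the kernel bound

A function $a_t$ is an *auxiliary function* for $E$ at a current labeling $S_t$ if

$$a_t(S)\ge E(S)\ \text{ for all } S,\qquad a_t(S_t)=E(S_t).\tag{4}$$

Any move from $S_t$ that lowers $a_t$ then lowers $E$ [5]. The kernel bound is

$$a_t(S):=\sum_k \Big(g(S^k_t)'S^k+\delta\Big)+R(S),\tag{5}$$

where

$$g(Y):=w\,\frac{Y'\mathcal KY}{(w'Y)^2}-\frac{2\,\mathcal KY}{w'Y}.\tag{6}$$

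Theorem 2 of [1] asserts that (5) satisfies (4) for each row of Table 1 whenever $\mathcal K$ is p.s.d. Its statement suppresses the constant $K\delta$, which appears as "const" in [1, Table 2]. We keep the constant so that (4) holds exactly.

### 1.3 Overview of known proofs

**Concave relaxation.** In [1], the vector (6) arises as the gradient of $\hat e(X):=-X'\mathcal KX/w'X$ on the real half-space $w'X>0$. The Hessian of $\hat e$ is computed and factored to show that it is negative semi-definite. Hence $\hat e$ is concave, and its tangent plane gives the bound. Later work such as [6] also relies on this concavity.

**Kernel K-means.** A second proof [1, Appendix A] builds on [7], [8], [4]. It writes $W^{-1}\mathcal KW^{-1}$ as the Gram matrix of some points $\phi_p$ and converts (2) to a weighted K-means objective. It then uses the optimality of the weighted means and expands the result to eliminate $\phi$.

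**Fractional programming.** Chen et al. [9], [10] reach the same linear function for NC by extending the quadratic transform of Shen and Yu [11]. In our notation, they take a matrix square root and write

$$\frac{X'\mathcal KX}{w'X}=\max_u\Big(2u'\mathcal K^{1/2}X-(w'X)\,\|u\|^2\Big).$$

They solve for $u$ at the current segment and substitute it back. This is the shortest earlier derivation that we know.

### 1.4 Our approach summary

#### 1.4.1 Motivation and related work

Each of these proofs introduces objects that are absent from (1)–(6) and must establish some facts about them, see Table 2. We subtract (1) from (5) instead.

| proof | extra objects | facts needed beyond algebra and $z'\mathcal Kz\ge0$ |
|---|---|---|
| concavity [1] | real relaxation, Hessian | second-order test for concavity, tangent inequality |
| K-means [1], [7], [8] | embedding, cluster centers | Gram factorization, optimality of means |
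| fractional [9], [10] | $\mathcal K^{1/2}$, auxiliary vectors | existence of the root, solution of the inner problem |
| Section 2 | none (indicators are only rescaled) | none |

*Table 2: Ingredients of the proofs. All use the diagonal shift when $M$ is indefinite.*

The square that appears in our proof is classical. Given an embedding, it is the parallel-axis term of K-means, and it is also the square completed in the quadratic transform. For p.s.d. $\mathcal K$, our Lemma 1 is, apart from the shift, the quadratic case of the scaled Bregman identity of Nock, Menon and Ong [12, Theorem 1]. Representing a cluster by a normalized membership vector comes from relational clustering [13]. To our recollection, sign conditions on differences of such vectors also occur in the convergence analysis of [14].

We therefore claim no new inequality. The earlier proofs are already short, and our simplification is that this square alone proves the whole theorem. None of the cited results is used below.

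#### 1.4.2 Main contributions

- We prove the kernel bound for every symmetric $M$, positive $w$ and regularizer $R$, without derivatives, matrix factorization or inner optimization. The proof gives the exact gap between the bound and the energy.
- We deduce the K-means, spectral and pseudo-bounds of [1] from this one statement.
- We give an example where the bound holds although both concavity and factorization fail. The steps we remove thus require strictly more than the bound does.

Section 2 contains the complete proof. Sections 3 and 4 give its consequences.

## 2 Kernel Bounds

The following lemma compares one term of (5) with the matching term of (2). It does not require $\mathcal K$ to be p.s.d.

**Lemma 1 (exact gap).** *Let $X,Y$ be non-zero indicator vectors, and put $v:=w'X$, $x:=X/w'X$, $y:=Y/w'Y$. Then*

$$g(Y)'X+\delta-e(X)\;=\;v\,(x-y)'\mathcal K(x-y).\tag{7}$$

*Proof.* Since $X$ is Boolean, $X'WX=v$. So definitions (2), (3) and (6) read

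$$e(X)=\delta-v\,x'\mathcal Kx,\qquad g(Y)'X=v\,\big(y'\mathcal Ky-2\,x'\mathcal Ky\big).\tag{8}$$

Subtract the first equation from the second and use the symmetry of $\mathcal K$. ∎

**Theorem 1 (kernel bound).** *Let $M$ be symmetric, let $w$ be positive, and let $\mathcal K=M+\delta W$ be p.s.d. Then (5) is an auxiliary function for energy (1) at every $S_t$. In particular, this holds for AA, AC and NC with any symmetric affinity and any MRF potentials.*

*Proof.* In $a_t(S)-E(S)$ the term $R(S)$ cancels, leaving the sum of (7) over the pairs $(X,Y)=(S^k,S^k_t)$. Each summand is non-negative because $\mathcal K$ is p.s.d., and each vanishes when $S=S_t$. ∎

This proves [1, Theorem 2]. The concavity lemma [1, Lemma 1] is now a by-product. For real $X,Y$ with $w'X,w'Y>0$, the same subtraction gives $g(Y)'X-\hat e(X)=v\,(x-y)'\mathcal K(x-y)$. For p.s.d. $\mathcal K$ it follows that $\hat e(X)=\min_Y g(Y)'X$, and a minimum of linear functions is concave.

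## 3 Embeddings and Spectral Bounds

### 3.1 Bounds for weighted K-means

Given Euclidean or Hilbert space points $\phi_p$ and weights $w_p>0$, define

$$F(S,\mu):=\sum_k\sum_{p\in S^k}w_p\|\phi_p-\mu^k\|^2,\qquad C:=\sum_{p\in\Omega} w_p\|\phi_p\|^2 .$$

Let $\mu_S$ be the list of weighted means of the segments of $S$. The next statement contains [1, Theorems 1 and 6].

**Corollary 1 (K-means bound).** *The function $F(S,\mu_{S_t})+R(S)$ is an auxiliary function for $F(S,\mu_S)+R(S)$ at $S_t$.*

*Proof.* Apply Theorem 1 with $\delta=0$ and $M_{pq}=w_pw_q\langle\phi_p,\phi_q\rangle$. This matrix is p.s.d., since $z'Mz=\|\sum_p z_pw_p\phi_p\|^2$. If a segment $Y$ has weighted mean $\mu$, then (6) becomes

$$g(Y)_p=w_p\|\mu\|^2-2w_p\langle\phi_p,\mu\rangle=w_p\|\phi_p-\mu\|^2-w_p\|\phi_p\|^2 .$$

Hence $a_t(S)=F(S,\mu_{S_t})+R(S)-C$. Taking $S_t=S$ gives $E(S)=F(S,\mu_S)+R(S)-C$. ∎

### 3.2 Spectral bounds for AA, AC and NC

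Return to a p.s.d. kernel $\mathcal K$ from Table 1. Write

$$W^{-1/2}\mathcal KW^{-1/2}=\sum_i\kappa_iu_iu_i',\qquad \kappa_1\ge\dots\ge\kappa_{|\Omega|}\ge\kappa_{|\Omega|+1}:=0,$$

with orthonormal $u_i$. The $m$-dimensional embeddings of [1, Table 3] are

$$\tilde\phi_p:=\big(\sqrt{\kappa_i/w_p}\;u_{ip}\big)_{i\le m}.$$

Let $\tilde F$ be the function $F$ for these points, and put $\tilde E(S):=\tilde F(S,\mu_S)+R(S)$. We recover [1, Theorem 3] with an explicit approximation error.

**Corollary 2 (spectral bound).** *The function $\tilde F(S,\mu_{S_t})+R(S)$ is an auxiliary function for $\tilde E$ at $S_t$. Moreover, there is a constant $c_m$ such that*

$$0\le\tilde E(S)-E(S)-c_m\le K\kappa_{m+1}\qquad\text{for all } S.$$

*Proof.* The first claim is Corollary 1. For the points $\tilde\phi_p$, the matrix in its proof is

$$\tilde M=W^{1/2}\Big(\sum_{i\le m}\kappa_iu_iu_i'\Big)W^{1/2}.$$

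Let $c_m:=C-K\delta$, with $C$ computed for $\tilde\phi$. The last equation of that proof and the first equation of (8) give

$$\tilde E(S)-E(S)-c_m=\sum_k\frac{{S^k}'(\mathcal K-\tilde M)S^k}{{S^k}'WS^k}.$$

Each ratio lies in $[0,\kappa_{m+1}]$ because $0\preceq\mathcal K-\tilde M\preceq\kappa_{m+1}W$. ∎

## 4 Other Choices of the Diagonal Shift

### 4.1 Pseudo-bounds

Let $g_0$ denote (6) with $M$ in place of $\mathcal K$. Substituting (3) into (6) and using $Y'WY=w'Y$ turns (5) into

$$a_t(S)=\sum_k g_0(S^k_t)'S^k+\delta\sum_k\frac{(\mathbf 1-2S^k_t)'WS^k}{w'S^k_t}+K\delta+R(S).$$

As $\delta$ varies, this is the pseudo-bound family of [1, Theorem 4]. That theorem asserts that its members are auxiliary functions for $\delta\ge-\lambda_{\min}(W^{-1/2}MW^{-1/2})$. This condition says exactly that $\mathcal K$ is p.s.d., so the assertion follows from Theorem 1.

### 4.2 Bounds without concavity

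The proof of Theorem 1 uses $z'\mathcal Kz\ge0$ only for differences $z=x-y$ of normalized indicators. These satisfy $w'z=0$, so it suffices that $\mathcal K$ be p.s.d. on this hyperplane. Such conditional positivity is familiar from distance-based methods [15], [3]. The next example shows that even this is more than the bound needs.

**Proposition 1 (non-concave example).** *Consider AA on three points with $\delta=0$ and*

$$\mathcal K=A=\begin{pmatrix}2&2&1\\2&2&0\\1&0&2\end{pmatrix}.$$

*Then (5) is an auxiliary function at every $S_t$. However, $\hat e$ is not concave on $(0,1)^3$, and $\mathcal K$ is not a Gram matrix.*

*Proof.* If $\mathbf 1'z=0$, then

$$z'Az=2(\mathbf 1'z)^2-2z_1z_3-4z_2z_3=2z_3(z_3-z_2).$$

This can be negative only if $z_2$ and $z_3$ are distinct non-zero numbers of the same sign.

The seven normalized indicators are the vertices, edge midpoints and centroid of a triangle. Their non-zero differences are parallel to a side or a median, so they are multiples of permutations of $(1,-1,0)$ or $(2,-1,-1)$. In such a vector, non-zero entries of the same sign are equal. Thus (7) is always non-negative, and the proof of Theorem 1 applies.

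On the other hand, $z=(-3,2,1)'$ has $\mathbf 1'z=0$ and $z'Az=-2$, so $A$ is not a Gram matrix. Along the line $\frac12\mathbf 1+sz$ the denominator of $\hat e$ is constant, and $\hat e$ is strictly convex in $s$. ∎

## Appendix A (Empty Segments)

A footnote in [1] suggests extending $\hat e$ to $X=\mathbf 0$ and using a supergradient there. The continuous extension on the unit cube is $\hat e(\mathbf 0)=0$, which corresponds to $e(\mathbf 0)=\delta$. Set $g(\mathbf 0):=\mathbf 0$, and let the normalized indicator of the empty set be $\mathbf 0$. Both equations in (8) then hold for all indicators $X,Y$. So Lemma 1 and Theorem 1 extend to all labelings with no change in their proofs.

One may prefer an empty segment to cost nothing, so that the energy does not depend on $\delta$.

**Proposition 2 (zero cost for empty segments).** *Let $e(\mathbf 0):=0$, let $\mathcal K$ be p.s.d., and let $\delta\ge0$. For each $k$ with $S^k_t=\emptyset$, replace the $k$-th summand of (5) by the linear term $\delta|S^k|$. The result is an auxiliary function for (1) at $S_t$ over all labelings.*

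*Proof.* Compare the $k$-th summands of the bound and the energy, with $X=S^k$ and $Y=S^k_t$.

- If $X$ and $Y$ are non-empty, the gap is (7).
- If only $X$ is empty, the gap is $\delta\ge0$.
- If only $Y$ is empty, (8) shows that the gap is $\delta(|X|-1)+v\,x'\mathcal Kx\ge0$.
- If both are empty, the gap is $0$.

At $S=S_t$ only the first and last cases occur, and all gaps vanish. ∎

Under this convention the condition $\delta\ge0$ cannot be dropped. Take AA with $A=\mathbf I$, $\delta=-1$, $R=0$ and $K=2$, with both current segments non-empty. Then $\mathcal K=0$ and $a_t\equiv-2$, while the labeling with a single non-empty segment has energy $-1$.
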